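\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\C}{\mathcal C}
\newcommand{\N}{\mathcal N}

\begin{document}
\title{Concatenated Coding Using Arbitrary Feedback Codes for Gaussian Broadcast Channels: An Explicit Rate Penalty for Feedback Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ahmad, Chance, and Love showed that rates achieved by linear schemes over the additive white Gaussian noise broadcast channel (AWGN-BC) with noiseless feedback remain achievable when the feedback noise is sufficiently small. In this paper, both the linearity and the smallness assumptions are removed. For the $K$-user AWGN-BC with independent noises and passive feedback, every point of the noiseless-feedback capacity region can be approached with noisy feedback after user $k$ gives up at most $\frac12\log(1+\eta_k)$, where $\eta_k^2$ is the ratio of its feedback noise variance to the sum of its forward and feedback noise variances. The penalty does not depend on the code, the power, or the number of users, and a similar bound compares any two feedback noise levels. No smaller per-link penalty holds in general: the bound is attained in the high-power limit by two equally noisy receivers with one feedback link. For the symmetric two-user channel, a feedback noise variance of $\delta^2$ times the forward one suffices to come within $\delta$ nats of the best noiseless linear-feedback sum-rate. We prove that the earlier design needs a variance exponentially small in $1/\delta$ to guarantee the same rate.
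\end{abstract}

\section{Introduction}
Channel output feedback can raise the rates at which one transmitter serves several receivers. Ozarow and Leung \cite{OL} showed this for the additive white Gaussian noise broadcast channel (AWGN-BC) by adapting the linear scheme of Schalkwijk and Kailath \cite{SK}. Higher rates and more users were treated in \cite{Kramer,LQG}, and feedback from a single receiver in \cite{Bhaskaran}. For two users with independent noises, the best linear-feedback region was later found in \cite{ASW}, and the high-power sum-capacity in \cite{GLSW}.

All of these schemes assume noiseless feedback. Ahmad, Chance, and Love \cite{ACL} used linear schemes as the inner codes of a concatenated code. Their main theorem states that a rate tuple strictly inside the noiseless-feedback region of a linear scheme is still achievable for some positive feedback noise variances. The theorem does not cover nonlinear codes. Moreover, the tolerated variances come from a continuity argument, depend on the scheme and the power, and can be very small. For two symmetric users at a signal-to-noise ratio (SNR) of $10$ dB, the optimized scheme of \cite{ACL} gains nothing from feedback whose noise variance is $10^{-4}$ times the forward one.

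Other work on noisy feedback has gone in different directions. Single-letter inner bounds for two users appear in \cite{SW,VP}. Ravi, Pillai, Prabhakaran, and Wigger \cite{RPPW}, continuing \cite{PP}, determined exactly when passive noisy feedback enlarges the two-user capacity region, but not the size of the enlargement. Short codes that are robust to feedback noise were designed in \cite{Deep}. The closest result in form to ours is that of Ben-Yishai and Shayevitz \cite{BYS}, who reduce noisy feedback to noiseless feedback with an explicit loss. Their reduction is for linear schemes, and it requires receivers that actively encode their feedback. To our knowledge, it has not been shown that the capacity region with passive feedback converges to the noiseless-feedback capacity region as the feedback noise vanishes.

In this paper, we prove this convergence with an explicit bound. We leave the inner code unchanged and build for it a \emph{virtual channel} that has exactly the law for which it was designed. A receiver can reconstruct its virtual output from its physical output and a short label, and the rate of that label is the only loss. The labels are produced by Wyner--Ziv binning \cite{WZ} combined with the Poisson functional representation \cite{LE,LA}. Sending update information in the next block and decoding backwards follows \cite{SW}, and interleaving copies of a feedback code so that they can be processed jointly is also done in \cite{BYS}.

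Let $\eta_k^2=\sigma_{n_k}^2/(\sigma_{z_k}^2+\sigma_{n_k}^2)$, where $\sigma_{z_k}^2$ and $\sigma_{n_k}^2$ are the forward and feedback noise variances of user $k$. For independent noises and private messages, our contributions are as follows:
\begin{itemize}
\item We show that degrading the feedback links from levels $\eta_k^\circ$ to levels $\eta_k$ costs user $k$ at most $\frac12\log\frac{1+\eta_k}{1+\eta_k^\circ}$ (Theorem~\ref{thm:main}). This holds at every point of the capacity region, for every power and every number of users. The case $\eta_k^\circ=0$ extends the main theorem of \cite{ACL} to all codes and all noise levels.
\item For the symmetric two-user channel, we show that the improvement could not have come from a finer analysis of \cite{ACL}. To guarantee a sum-rate within $\delta$ of the best noiseless linear-feedback sum-rate, its inner codes need $\eta^2\le e^{-\Omega(1/\delta)}$ (Theorem~\ref{thm:linear}). For our scheme, $\eta^2\le\delta^2$ is enough.
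\item We show that the per-link penalty cannot be lowered in general, for any pair of noise levels. It is attained as the power grows by two users with equal forward noise variances and one feedback link (Theorem~\ref{thm:sharp}).
\end{itemize}

Section~\ref{sec:frame} sets up the model. Section~\ref{sec:scheme} gives the scheme and the main theorem. Section~\ref{sec:symm} treats the symmetric channel, Section~\ref{sec:one} treats the channel with one feedback link, and Section~\ref{sec:concl} concludes.

\section{General Framework for Feedback Coding}\label{sec:frame}
In this section, we fix the model and separate each forward noise into a part that the transmitter learns and a part that it does not. Logarithms are natural, rates are in nats unless stated otherwise, and $[a]^+=\max\{a,0\}$.

\subsection{Channel Setup}
The transmitter has independent uniform messages $W_1,\dots,W_K$, and receiver $k\in\mathbb K=\{1,\dots,K\}$ wants $W_k$. At time $\ell$, this receiver observes
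\[
y_k[\ell]=x[\ell]+z_k[\ell],\qquad z_k[\ell]\sim\N(0,\sigma_{z_k}^2),\quad \sigma_{z_k}^2>0.
\]
The transmitter then observes $y_k[\ell]+n_k[\ell]$ for every $k$, where $n_k[\ell]\sim\N(0,\sigma_{n_k}^2)$. The value $\sigma_{n_k}^2=\infty$ means that link $k$ is absent. All noise samples are independent of each other and of the messages. In a code of length $L$, the input $x[\ell]$ is any measurable function of the messages and the past feedback, subject to
\[
\sum_{\ell=1}^L E\big[x^2[\ell]\big]\le LP,\qquad P>0.
\]
A tuple $(R_1,\dots,R_K)$ is achievable if there are codes with at least $e^{LR_k}$ messages for user $k$ whose error probability vanishes as $L\to\infty$. We describe link $k$ by its \emph{noise level}
\begin{equation}
\eta_k=\frac{\sigma_{n_k}}{\sqrt{\sigma_{z_k}^2+\sigma_{n_k}^2}}\in[0,1],
\end{equation}
which is $0$ for a noiseless link and $1$ for an absent one. With the forward variances fixed, $\C(P,\bet)$ denotes the closure of the set of achievable tuples.

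\subsection{Known and Hidden Noise}
The transmitter knows its own inputs, so its feedback is equivalent to the past values of $\hat z_k=(1-\eta_k^2)(z_k+n_k)$, with $\hat z_k=0$ for an absent link. This is the conditional mean of $z_k$ given $z_k+n_k$. Hence
\begin{equation}\label{eq:split}
z_k=\hat z_k+\tilde z_k,\qquad \hat z_k\sim\N\big(0,(1-\eta_k^2)\sigma_{z_k}^2\big),\qquad \tilde z_k\sim\N\big(0,\eta_k^2\sigma_{z_k}^2\big),
\end{equation}
where the \emph{known part} $\hat z_k$ and the \emph{hidden part} $\tilde z_k$ are independent. We regard every encoder as a function of the messages and the past known parts.

Our schemes use randomness shared by the terminals. The following standard argument shows that this is harmless.

\begin{lemma}\label{lem:rand}
Shared randomness that is independent of the messages and the noises does not enlarge $\C(P,\bet)$.
\end{lemma}
\begin{IEEEproof}
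Suppose that a randomized code of length $L$ has mean power at most $P$ and mean error probability at most $\epsilon$. Some realization has power $P'$ and error probability $\epsilon'$ with $P'/P+\epsilon'/\sqrt\epsilon\le1+\sqrt\epsilon$. Thus $\epsilon'\le\sqrt\epsilon+\epsilon$, and appending $\lceil\sqrt\epsilon L\rceil$ zero inputs restores the power constraint. The rate loss vanishes as $\epsilon\to0$ and $L\to\infty$.
\end{IEEEproof}

\section{Concatenated Coding over a Virtual Channel}\label{sec:scheme}
Suppose that a code was designed for noise levels $\bet^\circ$, while the actual levels are $\eta_k\ge\eta_k^\circ$. We first construct a channel with levels $\bet^\circ$ out of the actual one. We then find the rate needed to deliver its outputs to the receivers.

\subsection{The Virtual Channel}
If $\eta_k=\eta_k^\circ$, the virtual output and noises of user $k$ are the physical ones. Otherwise, set
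\[
\alpha_k=\frac{1+\eta_k^\circ}{1+\eta_k},\qquad \beta_k=\frac{\eta_k^\circ}{\eta_k},\qquad \omega_k=2\alpha_k(\eta_k-\eta_k^\circ)\sigma_{z_k}^2.
\]
After each channel use, the transmitter produces an independent $w_k\sim\N(0,\omega_k)$. The virtual known part, hidden part, and output are
\begin{equation}\label{eq:virtual}
\hat z_k^\circ=\alpha_k\hat z_k+w_k,\qquad \tilde z_k^\circ=\beta_k\tilde z_k,\qquad y_k^\circ=x+\hat z_k^\circ+\tilde z_k^\circ.
\end{equation}
The transmitter knows $\hat z_k^\circ$. The two virtual parts are independent Gaussians, with $\operatorname{Var}\tilde z_k^\circ=(\eta_k^\circ)^2\sigma_{z_k}^2$ and
\[
\frac{\operatorname{Var}\hat z_k^\circ}{\sigma_{z_k}^2}
=\alpha_k\big[(1+\eta_k^\circ)(1-\eta_k)+2(\eta_k-\eta_k^\circ)\big]
=\alpha_k(1+\eta_k)(1-\eta_k^\circ)=1-(\eta_k^\circ)^2.
\]
By \eqref{eq:split}, the virtual channel is exactly the AWGN-BC with noise levels $\bet^\circ$.

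In general, no terminal knows $y_k^\circ$. However, we can write
\begin{equation}\label{eq:u}
y_k^\circ=\beta_ky_k+u_k,\qquad u_k=s_k+w_k,\qquad s_k=(1-\beta_k)x+(\alpha_k-\beta_k)\hat z_k,
\end{equation}
and $u_k$ is known to the transmitter. It is therefore enough to convey $u_k$. The receiver already has the approximation $t_k=(1-\beta_k)y_k$ of $s_k$. Whatever the input is, the difference
\[
s_k-t_k=(\alpha_k-1)\hat z_k+(\beta_k-1)\tilde z_k
\]
is a centered Gaussian of variance
\[
d_k=(\eta_k-\eta_k^\circ)^2\Big(\frac{1-\eta_k}{1+\eta_k}+1\Big)\sigma_{z_k}^2=\frac{2(\eta_k-\eta_k^\circ)^2}{1+\eta_k}\,\sigma_{z_k}^2.
\]
In particular,
\begin{equation}\label{eq:ratio}
1+\frac{d_k}{\omega_k}=\frac{1+\eta_k}{1+\eta_k^\circ}.
\end{equation}

\subsection{Describing the Virtual Outputs}
The transmitter is free to choose how $w_k$ is generated. The next lemma generates $M$ samples at once, with exactly the required law, in such a way that $u_k$ has a short description. The selection rule is the Poisson functional representation of Li and El Gamal \cite{LE}; see \cite{LA} for its use with side information.

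\begin{lemma}\label{lem:label}
Fix $d\ge0$, $\omega>0$, and $\epsilon>0$. Let the transmitter hold $\mathbf s\in\mathbb R^M$ and a receiver hold $\mathbf t\in\mathbb R^M$, where $\mathbf s-\mathbf t\sim\N(\mathbf 0,d\mathbf I)$. Using fresh shared randomness, the transmitter can select $\mathbf u=\mathbf s+\mathbf w$ and a label from a set of size $\lceil(1+d/\omega)^{M/2}e^{M\epsilon}\rceil$ such that:
\begin{enumerate}
\item $\mathbf w\sim\N(\mathbf 0,\omega\mathbf I)$ is independent of all previously generated variables, including $\mathbf s$ and $\mathbf t$;
\item the receiver recovers $\mathbf u$ from $\mathbf t$ and the label with probability tending to one as $M\to\infty$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The shared randomness is a unit-intensity Poisson process $\{(\mathbf u_i,\tau_i)\}$ on $\mathbb R^M\times(0,\infty)$ whose points carry independent uniform labels. Let $f$ be the density of $\N(\mathbf 0,\omega\mathbf I)$. The transmitter selects the point $(\mathbf u,\tau)$ that minimizes $\tau_i/f(\mathbf u_i-\mathbf s)$, together with its label.

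Condition on all previously generated variables. By the mapping theorem, the points $(\mathbf u_i-\mathbf s,\ \tau_i/f(\mathbf u_i-\mathbf s))$ form a Poisson process of intensity $f(\mathbf w)\,d\mathbf w\,d\tau$. Thus $\mathbf w=\mathbf u-\mathbf s$ has density $f$, and $\tau/f(\mathbf w)$ is a unit exponential variable. This proves the first claim.

Call a point a \emph{candidate} if
\[
\|\mathbf u_i-\mathbf t\|^2\le M(d+\omega)e^{\epsilon/2}\quad\text{and}\quad \tau_i\le(2\pi e\omega)^{-M/2}e^{M\epsilon/4}.
\]
The receiver looks for a unique candidate with the given label. We have $\mathbf u-\mathbf t\sim\N(\mathbf 0,(d+\omega)\mathbf I)$, and $\frac1M\log f(\mathbf w)\to-\frac12\log(2\pi e\omega)$ in probability. Hence the selected point is a candidate with probability tending to one.

A ball of radius $\sqrt{Ma}$ has volume at most $(2\pi ea)^{M/2}$. Since $\mathbf t$ is independent of the process, the expected number of candidates is at most $(1+d/\omega)^{M/2}e^{M\epsilon/2}$. Neither the selection nor the set of candidates depends on the labels. So another candidate has the same label as the selected point with probability at most $e^{-M\epsilon/2}$.
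\end{IEEEproof}

\subsection{An Achievable Rate Region}
We now use an arbitrary feedback code as the inner code of a concatenated code \cite{Forney} over the virtual channel. Each user pays for its labels out of its own rate.

\begin{theorem}\label{thm:main}
Let $K\ge1$, $P>0$, and $\bet^\circ,\bet\in[0,1]^K$, and define
\[
\Delta_k=\Big[\frac12\log\frac{1+\eta_k}{1+\eta_k^\circ}\Big]^+.
\]
If $(R_1,\dots,R_K)\in\C(P,\bet^\circ)$, then
\[
\big([R_1-\Delta_1]^+,\dots,[R_K-\Delta_K]^+\big)\in\C(P,\bet).
\]
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lem:rand}, we may use shared randomness. The transmitter can add noise to a feedback link, so we may assume $\eta_k\ge\eta_k^\circ$ for all $k$. Since $\C(P,\bet)$ is closed, we may also assume that $(R_1,\dots,R_K)$ is achievable at levels $\bet^\circ$. Call user $k$ \emph{active} if $R_k>\Delta_k$.

Fix a small $\epsilon\in(0,1/4)$. Choose an inner code for levels $\bet^\circ$ with length $L\ge1/\epsilon$, message sets $\mathbb Z_{Q_k}$ with $Q_k\ge e^{LR_k}$, and error probability at most $\epsilon$. Transmission takes $B$ blocks of $ML$ channel uses each, followed by a termination phase.

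\emph{Outer code.} A Hamming ball of radius $4\epsilon M$ in $\mathbb Z_{Q_k}^M$ has at most $2^MQ_k^{4\epsilon M}$ points. Greedy selection therefore gives a code that corrects $2\epsilon M$ symbol errors and whose size has logarithm at least
\begin{equation}\label{eq:outer}
M\big[(1-4\epsilon)LR_k-\log2\big].
\end{equation}
In each block, the outer codeword of an active user carries fresh data and that user's labels from the preceding block, if there are any. An inactive user is assigned the zero word. A fresh shared uniform vector in $\mathbb Z_{Q_k}^M$ is added to each word. The resulting symbols are independent, uniform, and independent of the earlier blocks. They are the messages of $M$ copies of the inner code.

\emph{Inner code.} A block has $L$ rounds of $M$ channel uses. In round $\ell$, the transmitter sends the $\ell$-th input of each copy, computed from the messages of that copy and its earlier virtual known parts. At the end of the round, for each $k$ with $\eta_k>\eta_k^\circ$, it applies Lemma~\ref{lem:label} with parameters $(d_k,\omega_k,\epsilon)$ to the $M$ values of $s_k$ and $t_k$. This gives $M$ values of $w_k$, hence the virtual known parts \eqref{eq:virtual}, and one label. Each application uses a new Poisson process. The labels of inactive users are discarded.

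By the first claim of Lemma~\ref{lem:label}, the virtual noises of a round are independent across users and copies, and independent of everything that precedes the round. The $M$ copies are therefore independent runs of the inner code over the channel for which it was designed. In particular, the power constraint holds. Also, by the law of large numbers, the inner decoders applied to the true virtual outputs fail on at most $2\epsilon M$ copies with probability tending to one.

\emph{Termination.} By \eqref{eq:ratio}, the labels of user $k$ in one block amount to at most
\begin{equation}\label{eq:labels}
L\big[M(\Delta_k+\epsilon)+\log2\big]
\end{equation}
nats. The labels of block $B$ are sent to the active users by time division, with single-user codes of power $P$ that ignore the feedback. This can be done with vanishing error probability in $B_0ML$ channel uses, where $B_0$ depends only on $K$, $P$, and the forward variances.

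\emph{Decoding.} An active receiver works backwards from block $B$. Given the labels of a block, it recovers the values of $u_k$ and computes its virtual outputs from \eqref{eq:u}. It then applies the inner decoder to each copy, subtracts the shared uniform vector, and decodes the outer code. This yields the fresh data of the block and the labels of the preceding one.

Decoding succeeds if the termination phase is decoded correctly, every recovery in Lemma~\ref{lem:label} succeeds when given the true label, and no block has more than $2\epsilon M$ failed copies. For fixed $B$ and $L$, these are finitely many events, each with probability tending to one as $M\to\infty$.

Subtracting \eqref{eq:labels} from \eqref{eq:outer}, the limiting rate of an active user is at least
\[
\frac{B}{B+B_0}\Big[(1-4\epsilon)R_k-\Delta_k-\epsilon-\frac{\log2}{L}\Big].
\]
The bracket is positive for small $\epsilon$, so the labels do fit in the outer code. Letting $B\to\infty$ and then $\epsilon\to0$ completes the proof.
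\end{IEEEproof}

\begin{corollary}\label{cor}
The following hold for all $K$, $P$, and forward variances.
\begin{enumerate}
\item Let $R_k,\delta_k\ge0$. If $(R_k+\delta_k)_{k\in\mathbb K}$ is in the noiseless-feedback capacity region, then $(R_k)_{k\in\mathbb K}\in\C(P,\bet)$ whenever $\sigma_{n_k}^2\le4\delta_k^2\sigma_{z_k}^2$ for all $k$.
\item In the maximum norm, the Hausdorff distance between $\C(P,\bet)$ and $\C(P,\bet^\circ)$ is at most $\frac12\max_k|\eta_k-\eta_k^\circ|$.
\item If $(R_k)_{k\in\mathbb K}\in\C(P,\bet)$, then $\big([R_k-\frac12\log\frac2{1+\eta_k}]^+\big)_{k\in\mathbb K}$ is in the no-feedback capacity region.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
The first two statements follow from $\Delta_k\le\frac12|\eta_k-\eta_k^\circ|$ and $\eta_k\le\sigma_{n_k}/\sigma_{z_k}$. For the third, use design levels $\bet$ and actual levels $(1,\dots,1)$.
\end{IEEEproof}

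\begin{remark}
The tuples in \cite[Theorem 1]{ACL} are defined by strict inequalities, so they remain achievable with noiseless feedback after a small increase in every coordinate. The first part of Corollary~\ref{cor} thus covers all of them, with explicit noise variances.
\end{remark}

\begin{remark}
The construction extends to forward noises that are correlated across receivers, provided that their covariance $\mathbf\Sigma$ has smallest eigenvalue $\lambda_0>0$. Let the inner code be designed for noiseless feedback, and let the feedback noises be independent with common variance $\sigma_n^2\in(0,\lambda_0]$. Use the virtual noise vector $\mathbf A(\mathbf z+\mathbf n)+\mathbf w\in\mathbb R^K$, where
\[
\omega=\sigma_n\sqrt{\lambda_0},\qquad \mathbf w\sim\N(\mathbf 0,\omega\mathbf I),\qquad \mathbf A=(\mathbf\Sigma-\omega\mathbf I)^{1/2}(\mathbf\Sigma+\sigma_n^2\mathbf I)^{-1/2}.
\]
This vector has covariance $\mathbf\Sigma$ and is known to the transmitter. An eigenvalue $\lambda$ of $\mathbf\Sigma$ corresponds to an eigenvalue $a\in[0,1]$ of $\mathbf A$ with $1-a\le1-a^2\le2\omega/\lambda$. So the covariance of $\mathbf A(\mathbf z+\mathbf n)-\mathbf z$ has eigenvalues $(1-a)^2\lambda+a^2\sigma_n^2\le5\sigma_n^2$. With $u_k=y_k^\circ$ and $t_k=y_k$, the same proof gives a penalty of at most $\frac12\log(1+5\sigma_n/\sqrt{\lambda_0})$ per user. For singular $\mathbf\Sigma$, the loss can be unbounded in $P$ \cite[Corollary 2 and Theorem 5]{GLSW}.
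\end{remark}

\section{Concatenated Coding for the Symmetric AWGN-BC}\label{sec:symm}
In this section, we compare our scheme with that of \cite{ACL}. All forward variances are $1$ and all feedback variances are $\sigma_n^2$, so every link has $\eta^2=\sigma_n^2/(1+\sigma_n^2)$.

\subsection{Achievable Sum-Rates at a Given Noise Level}
Let $\phi\in[1,K]$ solve
\begin{equation}\label{eq:phi}
(1+P\phi)^{K-1}=\Big(1+\frac PK\phi(K-\phi)\Big)^K,
\end{equation}
and put $R^*=\frac12\log(1+P\phi)$. For $K\in\{2,4,8,\dots\}$, every sum-rate below $R^*$ is achievable with noiseless feedback \cite{LQG}, \cite[Lemma 5]{ACL}. For $K=2$, no linear-feedback scheme does better \cite{ASW}. By Theorem~\ref{thm:main}, for these values of $K$, every sum-rate below
\begin{equation}\label{eq:sum}
R^*-\frac K2\log(1+\eta)
\end{equation}
is achievable with noisy feedback.

Consider the example of \cite[Section V-C]{ACL}, where $K=2$ and $P=10$. Here $R^*$ is $2.05$ bits and the no-feedback sum-capacity is $1.73$ bits. The scheme of \cite{ACL} falls back to $1.73$ bits at $\sigma_n^2=10^{-4}$ and $\sigma_n^2=10^{-3}$, whereas \eqref{eq:sum} gives the following values.
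\begin{center}
\begin{tabular}{c|cccc}
$\sigma_n^2$ & $10^{-4}$ & $10^{-3}$ & $10^{-2}$ & $6\times10^{-2}$\\ \hline
Sum-rate (bits) & $2.03$ & $2.00$ & $1.91$ & $1.74$
\end{tabular}
\end{center}

\subsection{Noise Tolerance of Linear Inner Codes}
Let $K=2$. In the framework of \cite{ACL}, a linear inner code of length $L$ sends
\[
\mathbf x=\sum_{k=1}^2\big[\mathbf g_k\theta_k+\mathbf F_k(\mathbf z_k+\mathbf n_k)\big].
\]
The message points $\theta_k$ are independent scalars, normalized to mean zero and variance one, and the $\mathbf F_k$ are strictly lower triangular. The power constraint is
\begin{equation}\label{eq:power}
\sum_{k=1}^2\big[\|\mathbf g_k\|^2+(1+\sigma_n^2)\|\mathbf F_k\|_F^2\big]\le LP.
\end{equation}
Receiver $k$ forms $\mathbf q_k^T\mathbf y_k$ with $\mathbf q_k\ne\mathbf 0$. Writing $k'$ for the other user, its SNR is
\[
SNR_k=\frac{(\mathbf q_k^T\mathbf g_k)^2}{(\mathbf q_k^T\mathbf g_{k'})^2+N_k},\qquad
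N_k=\operatorname{Var}\Big(\mathbf q_k^T\Big[\mathbf z_k+\sum_{j=1}^2\mathbf F_j(\mathbf z_j+\mathbf n_j)\Big]\Big).
\]
The sum-rate that the concatenated scheme of \cite{ACL} guarantees with this inner code is
\[
R_{\rm lin}=\frac1{2L}\sum_{k=1}^2\log(1+SNR_k).
\]

We first show that $R_{\rm lin}$ can be close to $R^*$ only if $L$ is large. The proof combines the linear-feedback duality of \cite{ASW}, uplink--downlink duality \cite{VT}, and Ozarow's converse for the multiple-access channel \cite{Oz}. The gap arises because the two dual inputs are uncorrelated in the first channel use.

\begin{lemma}\label{lem:length}
For $K=2$ and every $P>0$, there is a constant $c>0$, depending only on $P$, such that every linear inner code satisfying \eqref{eq:power} has $R_{\rm lin}\le R^*-c/L$.
\end{lemma}
\begin{IEEEproof}
Setting $\sigma_n^2=0$ preserves \eqref{eq:power} and does not decrease the SNRs, so we do this. Then
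\[
N_k=\|(\mathbf I+\mathbf F_k^T)\mathbf q_k\|^2+\|\mathbf F_{k'}^T\mathbf q_k\|^2>0.
\]
By continuity, we may assume that both SNRs are positive. Put $a_{kj}=(\mathbf q_k^T\mathbf g_j)^2$ and
\[
\mathbf D=\begin{bmatrix}N_1+a_{12}&-a_{12}\\-a_{21}&N_2+a_{21}\end{bmatrix}.
\]
This matrix has a positive determinant and an entrywise nonnegative inverse. Hence the solution of $\mathbf D^T[\lambda_1,\lambda_2]^T=[\|\mathbf g_1\|^2,\|\mathbf g_2\|^2]^T$ is nonnegative. These two equations and their sum give
\begin{equation}\label{eq:dual}
SNR_k=\frac{\lambda_ka_{kk}}{\|\mathbf g_k\|^2+\lambda_{k'}a_{k'k}},\qquad \sum_k\lambda_kN_k=\sum_k\|\mathbf g_k\|^2.
\end{equation}

Let $\xi_1,\xi_2\sim\N(0,1)$ and $\boldsymbol\zeta\sim\N(\mathbf 0,\mathbf I)$ be independent, and define
\[
\mathbf r=\sum_k\sqrt{\lambda_k}\,\mathbf q_k\xi_k+\boldsymbol\zeta,\qquad
\mathbf v_k=\sqrt{\lambda_k}\,\mathbf q_k\xi_k+\mathbf F_k^T\mathbf r,\qquad
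\mathbf o=\mathbf v_1+\mathbf v_2+\boldsymbol\zeta=(\mathbf I+\mathbf F_1^T+\mathbf F_2^T)\mathbf r.
\]
Number the coordinates in reverse, so that the $\mathbf F_k^T$ become strictly lower triangular. Then $v_k[\ell]$ is a function of $\xi_k$ and $o[1],\dots,o[\ell-1]$, so we have a feedback code for a Gaussian multiple-access channel. By \eqref{eq:power} and \eqref{eq:dual}, its total energy is
\[
\sum_kE\|\mathbf v_k\|^2=\sum_k\big[\lambda_kN_k+\|\mathbf F_k\|_F^2\big]\le LP.
\]
Also by \eqref{eq:dual}, $\frac12\log(1+SNR_k)=I(\xi_k;\mathbf g_k^T\mathbf r)\le I(\xi_k;\mathbf o)$.

Let $p_\ell=E[v_1^2[\ell]+v_2^2[\ell]]$. Let $m_\ell$ be $p_\ell$ times the absolute correlation coefficient of $v_1[\ell]$ and $v_2[\ell]$, with $m_\ell=0$ if either variance is zero. The first inputs are independent, so $m_1=0$. On $0\le m\le p$, define the continuous concave functions
\[
\psi_1(p,m)=\tfrac12\log(1+p+m),\qquad \psi_2(p,m)=\log\Big(1+\frac{p-m^2/p}{2}\Big),
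\]
where $\psi_2(0,0)=0$. The independence of $\xi_1$ and $\xi_2$ and the chain rule give
\begin{align*}
LR_{\rm lin}&\le I(\xi_1,\xi_2;\mathbf o)\le\sum_\ell\tfrac12\log\big(1+\operatorname{Var}(v_1[\ell]+v_2[\ell])\big)\le\sum_\ell\psi_1(p_\ell,m_\ell),\\
LR_{\rm lin}&\le\sum_kI(\xi_k;\mathbf o\,|\,\xi_{k'})\le\sum_{\ell,k}\tfrac12\log\big(1+\operatorname{Var}(v_k[\ell]\,|\,v_{k'}[\ell])\big)\le\sum_\ell\psi_2(p_\ell,m_\ell).
\end{align*}
The last step in each line is the inequality of arithmetic and geometric means.

For $K=2$, the solution of \eqref{eq:phi} lies in $(1,2)$. With $m^*=P(\phi-1)$, that equation says that $\psi_1(P,m^*)=\psi_2(P,m^*)=R^*$. At this point, $\partial_m\psi_1>0>\partial_m\psi_2$. Choose $\mu\in(0,1)$ so that $\psi=\mu\psi_1+(1-\mu)\psi_2$ has $\partial_m\psi(P,m^*)=0$, and put $\kappa=\partial_p\psi(P,m^*)>0$. By concavity,
\[
G(p,m):=R^*+\kappa(p-P)-\psi(p,m)\ge0.
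\]
If $G(p,0)=0$, then both $\psi_1$ and $\psi_2$ are affine on the segment from $(p,0)$ to $(P,m^*)$. Strict concavity of the logarithm then forces both $p=P+m^*$ and $p=P-(m^*)^2/P$, which is impossible. Since $G(p,0)$ is continuous and tends to infinity with $p$, the constant $c=\inf_{p\ge0}G(p,0)$ is positive. Therefore
\[
LR_{\rm lin}\le\sum_\ell\psi(p_\ell,m_\ell)\le LR^*+\kappa\Big(\sum_\ell p_\ell-LP\Big)-G(p_1,0)\le LR^*-c.
\]
\end{IEEEproof}

On the other hand, feedback noise allows the SNR of a linear code to grow only linearly in $L$, as observed in \cite[Lemma 1]{ACL}. Combining the two facts gives the following comparison.

\begin{theorem}\label{thm:linear}
Consider the symmetric two-user channel. Let $c$ be as in Lemma~\ref{lem:length}, and let $0<\delta\le R^*/2$. The scheme of Section~\ref{sec:scheme} achieves the sum-rate $R^*-\delta$ whenever $\eta^2\le\delta^2$, and in particular whenever $\sigma_n^2\le\delta^2$. In contrast, a linear inner code satisfying \eqref{eq:power} can have $R_{\rm lin}\ge R^*-\delta$ only if
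\[
\eta^2\le\frac{2P}{R^*}\exp\Big(-\frac{cR^*}{4\delta}\Big).
\]
\end{theorem}
\begin{IEEEproof}
The first claim follows from \eqref{eq:sum}, since $\log(1+\delta)<\delta$.

For the second, we may assume $\eta>0$. Lemma~\ref{lem:length} gives $L\ge c/\delta$. The noise in $\mathbf q_k^T\mathbf y_k$ contains the term $\mathbf q_k^T\tilde{\mathbf z}_k$, which is independent of the remaining terms. Hence $N_k\ge\eta^2\|\mathbf q_k\|^2$, and $SNR_k\le LP/\eta^2$ by the Cauchy--Schwarz inequality. It follows that $LR^*/2\le LR_{\rm lin}\le\log(1+LP/\eta^2)$. Using $e^a-1\ge ae^{a/2}$ for $a\ge0$, we obtain
\[
\eta^2\le\frac{LP}{e^{LR^*/2}-1}\le\frac{2P}{R^*}e^{-LR^*/4}\le\frac{2P}{R^*}e^{-cR^*/(4\delta)}.
\]
\end{IEEEproof}

\section{Sharpness for the Two-User AWGN-BC with One Feedback Link}\label{sec:one}
In this section, $K=2$ and only receiver 1 has a feedback link. Theorem~\ref{thm:main} then applies with $\eta_2=\eta_2^\circ=1$, so receiver 2 loses nothing. For example, every pair $(R_1,R_2)$ achieved by Bhaskaran's noiseless-feedback scheme \cite{Bhaskaran} gives the pair $([R_1-\frac12\log(1+\eta_1)]^+,R_2)$ in the noisy-feedback capacity region. This is a quantitative form of \cite[Theorem 3]{ACL}.

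We now use this channel to show that the penalty is sharp. Let both forward variances be $1$, and let $S(P,\eta)$ be the sum-capacity at noise levels $(\eta,1)$.

\subsection{A Scheme for One Noiseless Link}
With two noiseless links, the sum-capacity is $\frac12\log(2P)+o(1)$ \cite{GLSW}. We need this rate with one link. The scheme below uses modulo arithmetic as in \cite{EZ}, and a common update that is useful to both receivers as in \cite{Dueck,SW,VP}.

\begin{lemma}\label{lem:one}
As $P\to\infty$, $S(P,0)\ge\frac12\log(2P)-o(1)$.
\end{lemma}
\begin{IEEEproof}
Fix $\epsilon>0$ and a large integer $J$, and put $A=J\epsilon$. Represent the circle $\mathbb R/A\mathbb Z$ by $[-A/2,A/2)$. Let $\theta_1$ be uniform on the $J$ multiples of $\epsilon$ in the circle, and let $\theta_2$ be independent and uniform on the whole circle. Then $x_0=(\theta_2-\theta_1)\bmod A$ is uniform and has power $A^2/12$. Put $y_k'=x_0+z_k$ and
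\[
b=\big(\theta_1+\mathsf Q(y_1'/2)\big)\bmod A,
\]
where $\mathsf Q$ rounds to the nearest multiple of $\epsilon$. The symbol $b$ takes $J$ values, and the transmitter can compute it from its feedback.

Suppose that receiver $k$ knows $y_k'$ and $b$. Receiver 1 then recovers $\theta_1$ exactly. Receiver 2 computes
\[
b+\frac{y_2'}2\equiv\theta_2+\frac{z_1+z_2}2+\nu\pmod A,
\]
where the rounding error satisfies $|\nu|\le\epsilon/2$. The total error has second moment at most $(2^{-1/2}+\epsilon/2)^2$, and reduction modulo $A$ cannot increase it. By the Gaussian maximum-entropy bound, the mutual information between $\theta_2$ and this statistic is at least
\[
I_2=\log A-\tfrac12\log\big(2\pi e(2^{-1/2}+\epsilon/2)^2\big).
\]

To supply $y_k'$ and $b$, we transmit in blocks, with new random codebooks in each block. The symbols $\theta_1$ are uncoded data for receiver 1. The symbols $\theta_2$ form a codeword for receiver 2, taken from an i.i.d.\ uniform codebook of rate below $I_2$. To $x_0$ we add a common codeword with i.i.d.\ $\N(0,P-A^2/12)$ entries. Averaged over the codebooks, this codeword sees the independent i.i.d.\ noise $x_0+z_k$. Both receivers can therefore decode it at any rate below
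\[
I_0=\tfrac12\log\big(2\pi e(P-A^2/12)\big)-h(x_0+z_1),
\]
and subtract it to obtain $y_k'$. For large $P$ we have $I_0>\log J$. The common codeword then carries the symbols $b$ of the preceding block, along with further data for receiver 1 at any rate below $I_0-\log J$. One extra block delivers the last symbols $b$, at a cost that vanishes as the number of blocks grows. By Lemma~\ref{lem:rand},
\begin{equation}\label{eq:S0}
S(P,0)\ge\log J+I_2+(I_0-\log J)=\frac12\log\frac{P-A^2/12}{(2^{-1/2}+\epsilon/2)^2}-\big[h(x_0+z_1)-\log A\big].
\end{equation}

Let $T$ be the integer nearest to $(x_0+z_1)/A$. Given $T$, the sum $x_0+z_1$ lies in an interval of length $A$, so the bracket in \eqref{eq:S0} is at most $H(T)$. Since $x_0$ is uniform, $E|T|=E|z_1|/A$. The entropy of an integer-valued variable tends to zero with its first absolute moment, so $H(T)\to0$ as $A\to\infty$. To finish, subtract $\frac12\log(2P)$ from both sides of \eqref{eq:S0}, and let $P\to\infty$, then $J\to\infty$, and then $\epsilon\to0$.
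\end{IEEEproof}

\subsection{Optimality of the Penalty}
No separate converse is needed, because Theorem~\ref{thm:main} also compares each noise level with the absence of feedback.

\begin{theorem}\label{thm:sharp}
For two users with unit forward noise variances and feedback from receiver 1 only, and for all $0\le\eta^\circ\le\eta\le1$,
\[
\lim_{P\to\infty}\big[S(P,\eta^\circ)-S(P,\eta)\big]=\frac12\log\frac{1+\eta}{1+\eta^\circ}.
\]
Consequently, Theorem~\ref{thm:main} becomes false if its penalty is lowered for any one pair of levels $\eta^\circ<\eta$.
\end{theorem}
\begin{IEEEproof}
Let $\Phi_P(\eta)=S(P,\eta)+\frac12\log(1+\eta)$. By Theorem~\ref{thm:main}, $\Phi_P$ is nondecreasing on $[0,1]$. Without feedback the two receivers are statistically identical, so $S(P,1)=\frac12\log(1+P)$. Lemma~\ref{lem:one} now gives
\[
0\le\Phi_P(\eta)-\Phi_P(\eta^\circ)\le\Phi_P(1)-\Phi_P(0)\le\tfrac12\log\big(2(1+P)\big)-\tfrac12\log(2P)+o(1),
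\]
and the right-hand side tends to zero. This proves the limit. A smaller penalty for link 1 would be an upper bound on $S(P,\eta^\circ)-S(P,\eta)$ for every $P$, contradicting that limit.
\end{IEEEproof}

\begin{remark}
Theorem~\ref{thm:sharp} shows that the penalty is optimal as a bound valid for all channels and powers. It does not show that every channel loses this much. In particular, we do not determine the exact order of the loss at a fixed power when all feedback links are equally noisy.
\end{remark}

\section{Conclusion}\label{sec:concl}
We have shown that any feedback code for the AWGN-BC with independent noises can serve as an inner code over noisier passive feedback links, at a cost of at most $\frac12\log\frac{1+\eta_k}{1+\eta_k^\circ}$ to user $k$. The capacity region is therefore Lipschitz in the noise levels, uniformly in the power and the number of users. The cost is attained in the high-power limit by two equally noisy receivers with one feedback link. For the symmetric two-user channel, the feedback noise variance tolerated at a gap $\delta$ from $R^*$ improves from exponentially small in $1/\delta$ to at least $\delta^2$. The scheme relies on long blocks and random codebooks, and a version with the simple feedback processing of \cite{ACL} remains to be found.

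\end{document}
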